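# The Parallel Complexity of Controlled Flows with Shocks: Comparator Circuits and Limits of Time-Domain Decomposition

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study optimal control problems whose state equation is a scalar conservation law

$$
\begin{aligned}
&y_t+\operatorname{div} f(y)=u, \quad (t,x)\in(0,1)\times\Omega,\\
&y(0,x)=v_0(x),\quad x\in\Omega,
\end{aligned}\tag{1}
$$

on the torus $\Omega=\mathbb R^d/\mathbb Z^d$. The flux $f:\mathbb R\to\mathbb R^d$ is fixed, the source $u$ and the initial data $v_0$ are the controls, and $y$ is the entropy solution. The basic task of an optimization method is to approximate $y$, or at least a functional such as

$$
j(v_0,u)=\int_\omega y(1,x)\,dx,\qquad \omega\subset\Omega. \tag{2}
$$

Ulbrich [25] combined a generalized SQP-method with the parareal technique of Lions, Maday, and Turinici [17], so that a nonlinear state solver supplied by the user can run in parallel on time domains. On the basis of a parabolic example he expected the parallel efficiency to persist for many time steps and processors. He also named flows with shocks as a natural application, since their linearization is delicate [24]. This raises the question whether the state equation (1) can be parallelized in time at all.

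For parabolic equations the parareal method is known to converge rapidly in many cases, see [12, 16]. For hyperbolic equations it often converges slowly, see the survey [13], and improved iterations for (1) have been developed and tested numerically in [10]. The negative results in this literature concern particular iterations, mostly for linear equations. They do not exhibit an obstruction, because linear time stepping can always be parallelized by multiplying matrices. Nor is there an obstruction from instability, because (1) is a contraction in $L^1$.

In this paper we determine the parallel complexity of (1) for a large class of fluxes. The controls are given on a grid of width $1/M$, and the required accuracy is inverse polynomial in $M$. The answer involves the class CC of problems solved by comparator circuits. Its complete problems include stable marriage and greedy matching. It is conjectured that they are not in NC, that is, that they cannot be solved with polynomial work in polylogarithmic parallel time [8, 20]. We prove the following.

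- For every piecewise polynomial flux with rational data, in every dimension, the evaluation of (2) belongs to CC (Theorem 2).
- It is **CC-complete** for $d\ge2$ and every rational polynomial flux whose velocities $f'(y)$ do not lie on one line, with $|u|\le1$ and constant $v_0$. This includes the two-dimensional Burgers flux $(y^2/2,y^3/3)$. For a fixed piecewise linear flux in two dimensions it is CC-complete even with $u=0$ (Theorem 6).
- For Godunov's scheme and the two-dimensional Burgers flux, with sources of size $O(1/\Delta t)$, greedy matching on $n+n$ vertices reduces to only $O(n\log^2n)$ time steps (Theorem 8). Hence a polynomial gain over time stepping, valid for all such sources, would give a polynomial gain for greedy matching. No such gain is known to us.
- For $d=1$ and a uniformly convex polynomial flux there is no obstruction. The problem can be solved in polylogarithmic parallel time with, up to logarithms, the work and the worst-case accuracy of a monotone scheme (Theorem 10).

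Thus, for the fluxes in the second item, a state solver with polynomial work and polylogarithmic parallel time exists if and only if one exists for stable marriage. The lower bounds apply to all algorithms. They are worst-case statements, and they are conditional on the difficulty of the matching problems.

Several earlier ideas enter. The upper bound is a discrete form of Brenier's transport-collapse method [4], in which the collapse is a sorting operation. Moore and Machta [21] proved CC-completeness for a lattice growth model, internal diffusion-limited aggregation. Limits on time parallelism are known for quantum dynamics [6], and fluid flows have been used to simulate general computations [5]. Such simulations copy signals, which an $L^1$ contraction cannot do without weakening them. We are not aware of an earlier completeness result for entropy solutions.

Section 2 collects the facts that we use and defines the computational problem. In section 3 we solve (1) by comparator circuits, and in section 4 we simulate greedy matching by (1). Section 5 treats Godunov's scheme and parareal solvers. Section 6 contains the one-dimensional algorithm.

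## 2 Preliminaries

Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $d$ and $f$.

### 2.1 Entropy solutions

For locally Lipschitz $f$ and bounded data, (1) has a unique entropy solution, on the torus and on $\mathbb R^d$ [14]. It is characterized by the initial condition and the distributional inequalities

$$
|y-\kappa|_t+\operatorname{div}q(y,\kappa)\le \operatorname{sgn}(y-\kappa)\,u\qquad\forall\,\kappa\in\mathbb R, \tag{3}
$$

where $q(y,\kappa)=\operatorname{sgn}(y-\kappa)(f(y)-f(\kappa))$. This condition is local and is preserved by affine changes of $x$ and $y$ and by passing to a moving frame. Disturbances of a constant state propagate with velocities in the convex hull of the values of $f'$ on the range of $y$.

On $[0,t]$ we have $|y|\le A$ and $TV(y)\le V$, where

$$
A=\|v_0\|_\infty+\int_0^t\|u(s)\|_\infty\,ds,\qquad V=TV(v_0)+\int_0^tTV(u(s))\,ds .
$$

If $\tilde y$ is the solution for $\tilde f,\tilde v_0,\tilde u$ and both solutions take values in the interval $I$, then

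$$
\|y(t)-\tilde y(t)\|_1\le\|v_0-\tilde v_0\|_1+\int_0^t\|u-\tilde u\|_1\,ds+C\,t\,V\operatorname{Lip}_I(f-\tilde f), \tag{4}
$$

with $C$ depending only on $d$. See [14] for $f=\tilde f$, and [7, 19] for the last term, which we use only with smooth fluxes.

### 2.2 Comparator circuits and greedy matching

The *work* of a parallel algorithm is its number of operations on words of logarithmic length. Its *depth* is its parallel running time. The class NC consists of the problems solvable with polynomial work and polylogarithmic depth. Every computation in logarithmic space can be performed within these bounds.

A *comparator circuit* consists of wires, each carrying a bit with a given initial value, and a sequence of gates. A gate acts on two wires by

$$
(a,b)\leftarrow(a\wedge b,\;a\vee b). \tag{5}
$$

Wires cannot be copied. The class CC consists of the problems that reduce in logarithmic space to finding the final value of a given wire.

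Consider a bipartite graph with left vertices $i=1,\dots,n$, right vertices $l=1,\dots,n$ and edge set $E$. In the *greedy matching* the left vertices, in increasing order, each take their smallest free neighbor if there is one. The problem MATCH asks whether a given right vertex $l_*$ is taken.

**Theorem 1.** (Mayr and Subramanian [20]; Cook, Filmus, and Lê [8])
*MATCH and the stable marriage problem are CC-complete under logarithmic-space reductions.*

The greedy matching is computed as follows. Start with $a_i=1$ ("$i$ is free") and $b_l=0$ ("$l$ is not taken"), and apply (5) to $(a_i,b_l)$ for every $(i,l)\in E$. Gates on disjoint wires commute. Therefore every order in which each $i$ meets increasing $l$, and each $l$ meets increasing $i$, gives the same result. In particular we may proceed in *stages* $k=2,\dots,2n$, where stage $k$ treats the edges with $i+l=k$. The answer is the final value of $b_{l_*}$.

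This takes depth $O(n)$. The method of Feder, Megiddo, and Plotkin [11] has depth $|E|^{1/2}$ up to logarithms, which is no better on dense graphs. We know of no algorithm with polynomial work and depth $O(n^{1-\gamma})$ for any $\gamma>0$.

### 2.3 The computational problem

**Assumption 1.** *The flux $f$ is continuous and piecewise polynomial, with finitely many rational breakpoints and rational coefficients.*

An *instance* consists of a power of two $M$ and the following data.

- Controls $v_0$ and $u$ with $|v_0|\le3$ and $|u|\le1$. They are constant on the cells of the grid of width $1/M$ in space and time, and are given as tables with values in $M^{-1}\mathbb Z$.
- A union $\omega$ of cells and a threshold $\theta\in M^{-1}\mathbb Z\cap[-4,4]$.

Then $|y|\le4$. The problem FLOW$(f)$ is to distinguish $j\ge\theta+1/M$ from $j\le\theta$. If neither holds, either answer is accepted. We assume throughout that $M$ and $n$ are sufficiently large, which excludes only finitely many instances.

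## 3 Solution of the state equation by comparator circuits

Fix a negative power of two $\nu$ with $\nu\operatorname{Lip}_{[-4,4]}(f)\le1/d$, and set

$$
h=M^{-3d-11},\qquad \tau=\nu h,\qquad Q=M^2/\tau .
$$

For the $2d$ directions $e=\pm e_m$ define

$$
\varphi_{\pm e_m}(\xi)=\frac{\xi}{2d}\pm\frac\nu2f_m(\xi).
$$

These functions are nondecreasing on $[-4,4]$ and satisfy

$$
\sum_e\varphi_e(\xi)=\xi,\qquad \sum_e e\,\varphi_e(\xi)=\nu f(\xi). \tag{6}
$$

Divide $[-4,4]$ into $8Q$ blocks of length $1/Q$, and each block into $Q$ layers. In the block $[\xi,\xi+1/Q]$ assign the direction $e$ to $\lfloor Q^2(\varphi_e(\xi+1/Q)-\varphi_e(\xi))\rfloor$ layers. Fewer than $2d$ layers of the block remain, and we assign $e_1$ to them. Number the layers upwards and let $e(\ell)$ be the direction of layer $\ell$. Summation over the blocks gives

$$
Q^{-2}\,\#\{\ell\le r:\ e(\ell)=e\}=\varphi_e(-4+rQ^{-2})-\varphi_e(-4)+O(1/Q). \tag{7}
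$$

**Algorithm 3.1. Comparator circuit for the state equation**

Each cell of the spatial grid of width $h$ has $8Q^2$ wires. If $r$ of them carry a one, the value of the cell is $-4+rQ^{-2}$. Initialize the wires according to $v_0$. For $k=0,\dots,1/\tau-1$:

1. Sort the wires of each cell, ones first.
2. Pass wire $\ell$ of each cell to its neighbor in direction $e(\ell)$. Sort again.
3. Let $u^k$ be the control on $(k\tau,(k+1)\tau)$ and let $r=Q^2\tau u^k\in\mathbb Z$. If $r>0$, replace the last $r$ wires of the cell by new wires carrying ones. If $r<0$, replace the first $|r|$ wires by new wires carrying zeros.

**Theorem 2.** *Let Assumption 1 hold. Algorithm 3.1 is a comparator circuit that can be constructed in logarithmic space, and its result $\tilde y$ satisfies $\|\tilde y-y(1)\|_1\le CM^{-2}$. In particular, FLOW$(f)$ belongs to CC.*

*Proof.* Sorting is done by the bubble sort network, and passing a wire only changes its name. The circuit has polynomial size, and its description requires only arithmetic on numbers with $O(\log M)$ digits.

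Consider the Lax–Friedrichs scheme

$$
z^0=v_0,\qquad z^{k+1}=Hz^k+\tau u^k,\qquad Hz(x)=\sum_e\varphi_e(z(x-he)).
$$

By (6), $H$ is monotone and an $L^1$ contraction. Hence $|z^k|\le4$, $TV(z^k)\le CM$ and $\|z^{k+1}-z^k\|_1\le CM\tau$. By (7), steps 1 and 2 apply $H$ with pointwise error $O(1/Q)$. Step 3 adds $\tau u^k$ and truncates to $[-4,4]$, and the truncation does not increase the distance to $z^{k+1}$. Thus

$$
\|\tilde y-z^{1/\tau}\|_1\le C/(Q\tau)=CM^{-2}.
$$

We estimate $z^{1/\tau}-y(1)$ by Kuznetsov's argument [15], keeping track of $M$. For $|\kappa|\le4$ we have

$$
|z^{k+1}(x)-\kappa|\le\sum_e|\varphi_e(z^k(x-he))-\varphi_e(\kappa)|+\tau\operatorname{sgn}(z^{k+1}(x)-\kappa)\,u^k(x).
$$

Multiply by a smooth $\zeta\ge0$, integrate, and expand $\zeta(x+he)$. By (6) and the monotonicity of the $\varphi_e$,

$$
\int\big(|z^{k+1}-\kappa|-|z^k-\kappa|\big)\zeta\le\tau\int q(z^k,\kappa)\cdot\nabla\zeta+\tau\int\operatorname{sgn}(z^{k+1}-\kappa)u^k\zeta+Ch^2\|\zeta\|_{C^2}.
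$$

Set $z(t)=z^{k+1}$ on $(k\tau,(k+1)\tau]$, use the test functions $\zeta(k\tau,\cdot)$, and sum over $k$. It follows that $z$ satisfies the weak form of (3) on $[0,1]\times\Omega$, including the terms at $t=0$ and $t=1$, up to $Ch\|\zeta\|_{C^2}$.

Let $\rho_\delta$ be a symmetric mollifier of width $\delta\ge h$ in $(t,x)$. Take $\kappa=y(s,x')$ and $\zeta=\rho_\delta(t-s,x-x')$, and integrate over $(s,x')$. Add the corresponding inequality for $y$ with $\kappa=z(t,x)$. The terms containing derivatives of $\rho_\delta$ cancel. The source terms are bounded by the integral of $|u(t,x)-u(s,x')|\rho_\delta$, which is at most $CM\delta$. The terms at the initial and final times equal $\|z(1)-y(1)\|_1$ up to $CM\delta$, by the bounds on the variation and the time increments of $y$ and $z$. Therefore

$$
\|z(1)-y(1)\|_1\le C(M\delta+h\delta^{-d-3}),
$$

and $\delta=M^{-3}$ gives the error bound.

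Finally, sort all wires of the cells in $\omega$ together. Whether $\int_\omega\tilde y>\theta+1/(2M)$ can then be read from a single wire. □

## 4 Simulation of greedy matching by the state equation

### 4.1 Initial control for a piecewise linear flux

We begin with an exact construction that needs no source.

**Proposition 3.** *Let $d=2$ and*

$$
f(y)=\big((y-2)_+,\,(y-1)_+\big). \tag{8}
$$

*Then MATCH reduces in logarithmic space to FLOW$(f)$ with $u=0$ and $v_0\in\{0,1,2,3\}$.*

*Proof.* We first work in $\mathbb R^2$ on the background $y=1$. Two one-dimensional interactions are used.

(i) Where $y\in[1,3]$, the equation in the frame moving with velocity $e_2$ is $y_t+((y-2)_+)_{x_1}=0$. An interval with $y=2$, called a *rod*, is at rest. An interval of length $\Delta$ with $y=3$ inside the rod, called a *block*, moves to the right with speed 1. When it reaches the tip of the rod, an admissible shock from 3 to 1 with speed $1/2$ forms. After time $2\Delta$ the rear of the block reaches this shock. The block has then disappeared and the rod is longer by $\Delta$.

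(ii) Where $y\in[0,2]$, the equation is $y_t+((y-1)_+)_{x_2}=0$. A unit interval with $y=0$, called a *hole*, is at rest, and a unit interval with $y=2$ moves with speed 1. When they meet, an admissible shock from 2 to 0 with speed $1/2$ forms. After time 2 both intervals have disappeared.

For each right vertex $l$ place a hole on the square

$$
S_l=(2l,2l+1)\times(12l,12l+1).
$$

For each left vertex $i$ put $s=t-3i$. Rod $i$ lies in the moving row $s<x_2<s+1$ and initially occupies $-15n<x_1<1$. Define

$$
p_{i0}=0,\qquad p_{il}=\begin{cases}2l,&(i,l)\in E,\\2l-1,&(i,l)\notin E.\end{cases}
$$

For $l=1,\dots,n$, rod $i$ carries a block of length $p_{il}-p_{i,l-1}\in\{1,2,3\}$. Until it reaches the tip, the front of this block is at

$$
x_1=p_{i,l-1}+s-12(l-1)-2 .
$$

At $t=0$ the blocks are disjoint and lie inside the rod.

Rod $i$ crosses the row of $S_l$ during $12l-1\le s\le12l+1$. We claim that it arrives with its tip at $p_{il}+a_i$ and leaves with its tip at $p_{il}+a_i$, where $a_i$ denotes the value before and after treating the pair $(i,l)$, respectively. We also claim that between crossings the hole $S_l$ is present exactly when $b_l=0$.

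Suppose the tip is at $p_{i,l-1}+a_i$, as is true initially. Block $l$ reaches it at $s=12(l-1)+2+a_i$ and is absorbed by $s=12l-3$. By (i) the tip is then at $p_{il}+a_i$. The rod overlaps the column of $S_l$ exactly when $(i,l)\in E$ and $a_i=1$. If in addition $b_l=0$, then by (ii) the hole and the last unit square of the rod disappear. In all other cases nothing changes. This is the gate (5) for edges and the identity for non-edges. Each rod meets the holes in increasing order, and each hole meets the rods in increasing order. The claims follow by induction.

The function just described is the entropy solution. Indeed, rod $i$ is within distance $1/2$ of the row of $S_l$ only for $|s-12l|\le3/2$, and then all its remaining blocks lie in $x_1\le2l-1/2$. Hence near the closed squares $\overline{S_l}$ we have $y\le2$, and (ii) verifies (3). Away from these squares we have $y\ge1$, and (i) verifies (3).

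Let $M_0$ be the least power of two with $M_0\ge40n$. Periodic copies of the construction with period $M_0$ do not interact up to time $M_0$, and all crossings are complete by then. Rescale space and time by $1/M_0$ and let $\omega$ be the image of $S_{l_*}$. Then $j=b_{l_*}M_0^{-2}$, and we take $M=M_0^2$ and $\theta=0$. □

### 4.2 Distributed control for the Burgers flux

For a smooth nonlinear flux, localized signals spread out. We use the control to hold them in place. Consider on $\mathbb R^2$ the equation

$$
z_t+\operatorname{div}g(z)=U,\qquad g(z)=(z^2/2,\;z^3/3). \tag{9}
$$

A *program* is a finite sequence of *impulses* $z\leftarrow z+p$ and *phases*, in which (9) is solved for a given time with a given source. By (4), every program is an $L^1$ contraction.

Let $0<\eta\le1/8$ and $\mu=\eta^4$. Bit sequences $\alpha=(\alpha_r)$ and $\beta=(\beta_r)$ that vanish for $|r|>2n$ are encoded by

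$$
Z(\alpha,\beta)=\mu\sum_{r\in\mathbb Z}\Big(\beta_r\mathbf 1_{(0,1)\times(r,r+1)}+\alpha_r\mathbf 1_{(1,2)\times(r,r+1)}\Big).
$$

We put $R=2n+4$.

**Lemma 4.** *There is a program that maps every $Z(\alpha,\beta)$ to $Z(\alpha',\beta)$, where $\alpha'_r=\alpha_{r-1}$, up to an $L^1$ error $Cn\eta\mu$.*

*Proof.* Let $\chi$ be a product of two continuous piecewise linear cutoff functions, equal to one on $[1+\eta,3]\times[-R,R]$ and supported in $[1,4]\times[-R-1,R+1]$. Set $p=\chi/\eta$. The program consists of the impulse $p$, a phase of length $\eta^2$ with source $\operatorname{div}g(p)$, and the impulse $-p$. The function $p$ is a stationary solution during the phase.

Remove from $Z(\alpha,\beta)$ the part in $|x_1-1|<2\eta$. By contraction this changes the result by at most $Cn\eta\mu$. Let $w^-$ and $w^+$ be the remaining left and right parts. Evolve them without source, $w^-$ with the flux $g$ and $w^+$ with the flux $g(\eta^{-1}+\cdot)$. Both stay in $[0,\mu]$.

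During the phase the support of $w^-$ stays in $x_1<1$. The support of $w^+$ moves to the right by at most $2\eta$ and upwards by at most 2, so it stays in the interior of $\{\chi=1\}$. Since (3) is local, $p+w^-+w^+$ is the entropy solution.

Now compare $w^-$ with the solution for the flux zero, and $w^+$ with the solution for the linear flux $w\mapsto(0,\eta^{-2}w)$. The latter is translated by exactly $e_2$. In both cases the difference of the fluxes has Lipschitz constant at most $C/\eta$ on $[0,\mu]$, and $V\le Cn\mu$. By (4) the error is at most $C\eta^2\cdot n\mu\cdot\eta^{-1}$. □

**Lemma 5.** *For every set $J$ of rows there is a program that applies (5) to $(\alpha_r,\beta_r)$ for $r\in J$ and leaves the other rows of $Z(\alpha,\beta)$ unchanged, up to an $L^1$ error $Cn\eta\mu$.*

*Proof.* In the variables $\zeta=z/\mu$ and $s=\mu t$, equation (9) reads

$$
\zeta_s+(\zeta^2/2)_{x_1}+\mu(\zeta^3/3)_{x_2}=U/\mu^2. \tag{10}
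$$

Let $p(x_1)$ be $1/2$ on $(-1,0)$, $-1/2$ on $(0,3)$ and zero outside $(-2,4)$, with linear interpolation on $(-2,-1)$ and $(3,4)$. The program acts on $|x_2|<R$. It consists of the impulse $p$, a phase of length 8, and the impulse $-p$. In the phase, the right side of (10) is $pp'$ on $(-2,-1)\cup(3,4)$. In the rows $r\notin J$ it is in addition

$$
\frac{x_1-1}{4\eta^2}\qquad\text{for }|x_1-1|<\eta .
$$

It vanishes elsewhere.

For these data $A\le C/\eta$ and $V\le Cn/\eta$. By (4), omitting the third term of (10) changes $\zeta$ by at most $C\mu\eta^{-2}\cdot n/\eta=Cn\eta$ in $L^1$. After this omission every row is a one-dimensional Burgers problem, in which the two outer ramps are stationary.

Let $r\in J$. If $(\alpha_r,\beta_r)\ne(1,0)$, the state has a single jump, from $1/2$ down to $-1/2$, and is stationary. If $(\alpha_r,\beta_r)=(1,0)$, there are stationary shocks at $x_1=0$ and $x_1=2$, and a rarefaction $\zeta=(x_1-1)/s$ starts at $x_1=1$. It reaches both shocks at $s=2$. Afterwards the shocks are at $1\pm\varrho(s)$, and the Rankine–Hugoniot condition gives

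$$
\varrho'=\frac{\varrho}{2s}-\frac14,\quad\varrho(2)=1,\qquad\text{hence}\qquad\varrho(s)=\sqrt{2s}-\frac s2 .
$$

At $s=8$ they merge into one jump from $1/2$ to $-1/2$ at $x_1=1$. After subtracting $p$ this encodes $(\alpha_r,\beta_r)=(0,1)$, as required.

Let $r\notin J$. Replace the initial state on $|x_1-1|<\eta$ by the ramp $(x_1-1)/(2\eta)$. This changes it by at most $2\eta$ in $L^1$. The source balances the ramp. For all four values of $(\alpha_r,\beta_r)$, every jump of the modified state goes from $1/2$ down to $-1/2$. The modified state is therefore a stationary entropy solution, and by contraction the row changes by at most $4\eta$.

Summing over the rows and multiplying by $\mu$ completes the proof. □

### 4.3 Completeness result

**Theorem 6.** *FLOW$(f)$ is CC-complete in each of the following cases.*

(a) *$d\ge2$, $f$ is a polynomial with rational coefficients, and $f'(\mathbb R)$ is not contained in a line. The problem remains complete for constant $v_0$.*

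(b) *$d=2$ and $f$ is given by (8). The problem remains complete for $u=0$.*

*Proof.* Membership is Theorem 2, and (b) follows from Theorem 1 and Proposition 3. It remains to reduce MATCH to FLOW$(f)$ in case (a).

*Step 1: A program for the matching.* At stage $k$ let $\beta_l=b_l$ and $\alpha_{k-i}=a_i$. Starting from $z=0$, an impulse creates the encoding for $k=2$. Each stage is performed by Lemma 5 with $J=\{l:(k-l,l)\in E\}$, followed by Lemma 4. Since programs are contractions, the errors add up to at most $Cn^2\eta\mu$. We choose $\eta$ as a power of two of order $n^{-2}$ such that this is at most $\mu/16$.

The sums $A$ and $V$ of the sup norms and variations of all impulses and time-integrated sources are polynomial in $n$. Replace each impulse $p$ by a phase of length $\vartheta$ with source $p/\vartheta$. Comparison with the flux zero in (4) shows that each replacement costs at most $C\vartheta A^2V$. For a suitable inverse polynomial $\vartheta$ the total cost is at most $\mu/16$.

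We have obtained a source $U$ on a time interval $(0,\Theta)$. It is piecewise polynomial of bounded degree on polynomially many boxes, with coefficients of $O(\log n)$ digits, and $\Theta$ is polynomial in $n$. For $d>2$ we multiply $U$ by the indicator function of $(0,1)^{d-2}$ and extend $g$ by zero components. With $S=(0,1)\times(l_*,l_*+1)\times(0,1)^{d-2}$ we have

$$
\Big|\int_Sz(\Theta)-\mu b_{l_*}\Big|\le\mu/8. \tag{11}
$$

*Step 2: Transfer to the flux $f$.* If $f''$ and $f'''$ were linearly dependent everywhere, all Wronskians of pairs of components of $f''$ would vanish. These polynomials would then be proportional, and $f'(\mathbb R)$ would lie on a line. Hence there is a dyadic $c\in[-1,1]$ at which $f''(c)$ and $f'''(c)$ are independent. Complete them to a basis by rational vectors $r_3,\dots,r_d$. For $\varepsilon>0$ define the matrix

$$
D=\Theta^{-1}\Big(\varepsilon f''(c),\ \tfrac12\varepsilon^2f'''(c),\ \varepsilon^2r_3,\dots,\varepsilon^2r_d\Big)
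$$

and substitute

$$
y(t,x)=c+\varepsilon z_\varepsilon(\Theta t,X),\qquad u(t,x)=\varepsilon\Theta\,U(\Theta t,X),\qquad X=D^{-1}(x-tf'(c)).
$$

Then $y$ solves (1) on $\mathbb R^d$ with $v_0=c$ if and only if $z_\varepsilon$ solves (9), with zero initial data, for a flux $g_\varepsilon$ with

$$
g_\varepsilon'(z)=\Theta^{-1}D^{-1}\big(f'(c+\varepsilon z)-f'(c)\big)=g'(z)+O(\varepsilon|z|^3)\qquad(\varepsilon|z|\le1).
$$

By (4), $\|z_\varepsilon(\Theta)-z(\Theta)\|_1\le C\Theta V\varepsilon A^3$. The support of $z_\varepsilon$ lies in a ball of polynomial radius independent of $\varepsilon\le1/A$, and $\|D\|\le C\varepsilon$. We can therefore choose an inverse polynomial $\varepsilon$ with three properties: the last error is at most $\mu/16$, we have $|u|\le1$, and $y-c$ is supported in a moving ball of radius $1/4$. By the third property the construction can be made periodic.

Let $\omega$ be the image of $f'(c)+DS$ in $\Omega$, and let $\sigma=\varepsilon\mu|\det D|$. Then (11) gives

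$$
\big|\,j-c|\omega|-\sigma b_{l_*}\big|\le3\sigma/16 .
$$

*Step 3: Discretization of the control.* Sample $u$ and $\mathbf 1_\omega$ at the midpoints of the grid of width $1/M$, and round $u$ to $M^{-1}\mathbb Z$. Both functions are piecewise polynomial on polynomially many polytopes, with polynomially bounded gradients and surface areas. The $L^1$ errors are thus at most $n^C/M$. For a power of two $M$ that is polynomial in $n$, they change $j$ by at most $\sigma/16$, and $1/M\le\sigma/16$.

Take for $\theta$ a point of $M^{-1}\mathbb Z$ nearest to $c|\det D|+\sigma/2$. Then $j\ge\theta+1/M$ if $b_{l_*}=1$, and $j\le\theta$ otherwise. Each entry of the instance is obtained from $E$ by arithmetic on numbers with $O(\log n)$ digits, so the reduction uses logarithmic space. □

**Corollary 7.** *Let $f$ be as in Theorem 6. The state $y(1)$ can be approximated on all instances to $L^1$ accuracy $1/(3M)$ with polynomial work and polylogarithmic depth if and only if $\mathrm{CC}\subset\mathrm{NC}$. In that case the same is possible for every flux satisfying Assumption 1, in every dimension.*

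*Moreover, unless $\mathrm{CC}\subset\mathrm{NC}$, no algorithm with these resources approximates, for all instances $(v_0,u_d,\omega)$, the optimal value*

$$
\inf_{u\in L^\infty}\ j(v_0,u)+M\|u-u_d\|_{L^2}^2
$$

*to accuracy $1/(4M)$.*

*Proof.* Such an approximation of the state decides FLOW$(f)$. Conversely, if $\mathrm{CC}\subset\mathrm{NC}$, all wires of Algorithm 3.1 can be evaluated in parallel within the stated bounds.

By (4), $|j(v_0,u)-j(v_0,u_d)|\le\|u-u_d\|_{L^2}$. The optimal value therefore lies between $j(v_0,u_d)-1/(4M)$ and $j(v_0,u_d)$. Its approximation again decides FLOW$(f)$. □

## 5 Application to parareal solvers

The reduction in Theorem 6(a) enlarges the problem by a polynomial factor. It therefore does not exclude moderate gains from time parallelism. For a standard fine propagator we now give a reduction that loses only logarithmic factors in the number of time steps.

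### 5.1 Godunov's scheme

Consider Godunov's scheme for the flux $g$ on a periodic $M\times M$ grid with $\Delta t/\Delta x=1/4$,

$$
y^{k+1}=H(y^k)+\Delta t\,u^k,\qquad 0\le k<M, \tag{12}
$$

where now

$$
H(y)_{m,r}=y_{m,r}-\tfrac14\big(F(y_{m,r},y_{m+1,r})-F(y_{m-1,r},y_{m,r})\big)-\tfrac1{12}\big(y_{m,r}^3-y_{m,r-1}^3\big),
$$

$$
F(v,w)=\tfrac12\max\{v,-w,0\}^2 .
$$

We call $m$ the column and $r$ the row. For $|y|\le3/2$ the map $H$ is monotone and conservative, and hence an $\ell^1$ contraction [9]. We call the data of (12) *admissible* if the entries of $y^0$ and $\Delta t\,u^k$ are rational numbers with $O(\log M)$ digits and all states satisfy $|y^k|\le3/2$. The sources may thus be of size $O(1/\Delta t)$.

**Theorem 8.** *MATCH on $n+n$ vertices reduces in logarithmic space to computing one entry of $y^M$ to accuracy $M^{-4}$, for admissible data with $M=O(n\log^2n)$.*

*Proof.* Let $\mu=M^{-3}$. We prescribe backgrounds $p^k$ with $|p^k|\le1$ and $p^M=0$, and set $\Delta t\,u^k=p^{k+1}-H(p^k)$. Writing $y^k=p^k-\mu w^k$, we obtain

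$$
w^{k+1}=\big(H(p^k)-H(p^k-\mu w^k)\big)/\mu. \tag{13}
$$

This map fixes zero and is an $\ell^1$ contraction on $\{\|w\|_\infty\le1/(2\mu)\}$. We will have $\|w^0\|_{\ell^1}=n$, so all states satisfy $|y^k|\le3/2$.

We describe two kinds of backgrounds and their action on a vector $w$ with $O(n)$ nonzero entries, all in $[0,1]$ and in the columns 0 and 1. Unspecified entries of $p$ are zero. Each description has an $\ell^1$ error $O(n\mu)$.

*Lifting.* In all rows of one parity, put $p=(1,-\frac12)$ in the columns $(-1,0)$ if column 0 is to be lifted. Put $p=(\frac12,-1)$ in the columns $(1,2)$ if column 1 is to be lifted. Both may be done at once.

Since $F(1,v)=F(v,-1)=\frac12$ for $|v|\le1$, the outer edge of a lifted cell carries no flux of $w$. On every other edge between columns, $F$ changes by $O(\mu^2)$ when $p$ is replaced by $p-\mu w$. The flux of $w$ to the next row is $p^2w/4+O(\mu)$. Hence each lifted cell passes $1/16$ of its content to the cell above, and nothing else moves. A *lift* consists of $L$ such steps. It moves the contents up by one row, with a remainder of at most $(15/16)^L$ per cell.

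*Exchange.* In selected rows put $p=(\frac12,-\frac12+\mu)$ in the columns $(0,1)$. Let $(a,b)$ be the entries of $w$ there and let $m_0=\min\{a,1-b\}$. On the two outer edges $F=0$. On the middle edge,

$$
F\big(\tfrac12-\mu a,\,-\tfrac12+\mu(1-b)\big)=\tfrac12\big(\tfrac12-\mu m_0\big)^2,
$$

while the value for $w=0$ is $1/8$. By (13), one step transfers $m_0/8$ from column 0 to column 1 and passes $a/16$ and $b/16$ to the row above.

Suppose that $w$ is supported in rows of one parity. An exchange step followed by a lift of both columns moves the whole pattern up by one row. In the selected rows it also replaces $(a,b)$ by $(a-m_0/8,\,b+m_0/8)$, which multiplies $m_0$ by $7/8$. Repeating this $L$ times, with the selected rows following the pattern, gives $(a-m_0,\,b+m_0)$ up to $(7/8)^L$ per entry. For bits this is the gate (5).

At stage $k$ we store $b_l$ in column 1 and row $r_0+2l$, and $a_i$ in column 0 and row $r_0+2(k-i)$. Here $r_0$ is a known common offset. We apply the gates of the stage as just described, and then lift column 0 twice. A stage takes $L(L+1)+2L$ steps.

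Let $M$ be the least power of two that is at least $2n(L^2+3L)$, and use $p=0$ in the remaining steps. The pattern occupies fewer than $M$ rows, so periodicity causes no overlap. By contraction the errors add up to at most

$$
C\big(nM\mu+n^2L\,(15/16)^L\big).
$$

This is at most $1/4$ for a suitable $L=O(\log n)$. The entry of $y^M$ that stores $b_{l_*}$ then differs from $-\mu b_{l_*}$ by at most $\mu/4$, and accuracy $M^{-4}$ determines $b_{l_*}$. □

### 5.2 Parallel efficiency

Divide the $M$ steps of (12) into $N$ time domains. With fine propagators $\mathcal F_i$ given by (12) and coarse propagators $\mathcal G_i$, the parareal iteration is

$$
Y^{i+1}_{k+1}=\mathcal G_i(Y^i_{k+1})+\mathcal F_i(Y^i_k)-\mathcal G_i(Y^i_k).
$$

It is exact after $N$ iterations, but then nothing is gained over time stepping.

**Corollary 9.** *Let $0<\gamma<1$. Each of the following implies that MATCH can be solved with polynomial work and depth $O(n^{1-\gamma'})$ for some $\gamma'>0$.*

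(a) *Some algorithm computes $y^M$ to accuracy $M^{-4}$ for all admissible data, with polynomial work and depth $O(M^{1-\gamma})$.*

(b) *For some $0<\kappa\le1/2$ and $N$ of order $M^\kappa$, the parareal iteration, run with polylogarithmically many digits, reaches this accuracy for all admissible data in $O(N^{1-\gamma})$ iterations. Here the coarse propagators may be arbitrary maps computable with polynomial work and polylogarithmic depth.*

*Proof.* Part (a) follows from Theorem 8. In (b) one iteration has depth $M/N+N=O(M/N)$ up to logarithms. The total depth is $M^{1-\gamma\kappa}$ up to logarithms, and (a) applies. □

## 6 A scalable solver in one space dimension

The constructions above let two families of signals pass each other, which uses the second space dimension. In one dimension and for convex flux, the propagators of the time domains are linear in the min-plus sense and can be composed in parallel.

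Min-plus discretizations are used in [2], and parallel composition of value functions in [22]. To keep the work nearly linear we add the monotonicity technique of [1] and the dyadic line sums of [3].

**Theorem 10.** *Let $d=1$ and let $f$ be a polynomial with rational coefficients and $f''>0$ on $[-4,4]$. For every instance, the integrals of $y(1)$ from 0 to all grid points can be computed with error $O(M^{-1}\log M)$, work $M^2(\log M)^{O(1)}$ and depth $(\log M)^{O(1)}$. They yield an approximation of $y(1)$ with $L^1$ error*

$$
O\Big(\big((1+V)\,M^{-1}\log M\big)^{1/2}\Big),\qquad V=TV(v_0)+\int_0^1TV(u)\,dt .
$$

*Moreover, FLOW$(f)$ belongs to NC.*

*Proof.* Extend $f$ quadratically outside $[-4,4]$, so that $f''$ is bounded above and below by positive constants. Let $f^*$ be the convex conjugate. Extend the controls periodically and put $Y_0(x)=\int_0^xv_0$ and $P(t,x)=\int_0^xu(t,\cdot)$. Then $y(1)=Y'$, where

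$$
Y(x)=\min_{X(1)=x}\ Y_0(X(0))+\int_0^1\big(f^*(\dot X)+P(t,X)\big)\,dt . \tag{14}
$$

For smooth data this is the classical representation of the vanishing viscosity limit [18]. It extends to our data because both sides depend continuously on the controls in $L^1$.

A minimizer satisfies $|\int(f^*)'(\dot X)\dot\phi\,dt|\le\|\phi\|_{L^1}+3|\phi(0)|$ for all smooth $\phi$ with $\phi(1)=0$. Hence $|\dot X|\le\Lambda-2$ and $|\ddot X|\le C$, with an integer $\Lambda$ depending only on $f$.

*Discretization.* Let $h=1/M$. We use the grid points $ih\in[-\Lambda,\Lambda+1]$ and time domains of length $\tau=mh$. Here $m$ is the largest power of two with $m^2\le c_1M/\log M$, and $c_1>0$ is fixed below.

For multiples $k$ of $2^r$ and $|i-l|\le\Lambda2^r$, define

$$
I_0^k(i,l)=hP(kh+,ih),\qquad I_r^k(i,l)=I_{r-1}^k(i,i')+I_{r-1}^{k+2^{r-1}}(i',l),\quad i'=\Big\lfloor\frac{i+l}2\Big\rfloor .
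$$

Since $|P_x|\le1$, induction shows that $I_r^k(i,l)$ differs by at most $2^rh^2(\Lambda+r/2)$ from the integral of $P$ along the segment from $(kh,ih)$ to $((k+2^r)h,lh)$. Each level $r$ has $O(M^2)$ entries.

For the time domain starting at $kh$ define

$$
W(i,l)=\tau f^*\Big(\frac{l-i}m\Big)+I^k_{\log_2m}(i,l)\qquad\text{for }|i-l|\le\Lambda m,
$$

and $W(i,l)=+\infty$ otherwise. These numbers are computed to accuracy $h^3$. Let $\tilde Y$ be the result of applying the min-plus product of these matrices to $Y_0$.

*Accuracy.* Every grid path is a competitor in (14), so $\tilde Y\ge Y-Ch\log M$ at the grid points of $[0,1]$.

Conversely, round a minimizer to the grid at the ends of the time domains, with errors $|\epsilon_k|\le h$. Let $\bar v_k$ be its mean velocity on time domain $k$. By Taylor's formula and Jensen's inequality, the term with $f^*$ increases by at most

$$
\sum_k(f^*)'(\bar v_k)(\epsilon_{k+1}-\epsilon_k)+Ch^2/\tau^2 .
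$$

Summation by parts and $|\bar v_{k+1}-\bar v_k|\le C\tau$ bound the sum by $Ch$. Also $h^2/\tau^2=m^{-2}\le Ch\log M$. The rounded polygon stays within $C(\tau^2+h)\le Ch$ of the minimizer, so the terms with $P$ and $Y_0$ change by $O(h)$. Hence $|\tilde Y-Y|\le Ch\log M$.

*Complexity.* If the four entries are finite, then

$$
W(i,l)+W(i+1,l+1)-W(i,l+1)-W(i+1,l)\le-\frac{\tau}{Cm^2}+C\tau h\log M .
$$

This is nonpositive when $c_1$ is small. The finite entries form a band, so $W$ is submodular. Submodularity is preserved by min-plus products, and in

$$
\min_{i'}\ W(i,i')+W'(i',l)
$$

the least minimizer is nondecreasing in $l$ [23].

For bandwidth $b$ we compute a row of the product by treating the middle column first and recursing on both halves, with the search range split at the minimizer. This takes work $O(b\log b)$ and depth $O(\log^2b)$. We multiply the matrices in a binary tree. On a level with bandwidth $b$ there are $O(M/b)$ products with $O(M)$ rows each. The tree therefore takes $O(M^2\log^2M)$ operations and depth $O(\log^3M)$.

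*Consequences.* Difference quotients of $\tilde Y$ over intervals of dyadic length $\ell\ge h$ approximate $y(1)$ in $L^1$ with error $C(\ell V+\ell^{-1}h\log M)$. Optimizing $\ell$ gives the second assertion. Finally, $j$ is a sum of at most $M$ differences of values of $Y$. Running the algorithm on the finer grid of width $M^{-3}$ therefore decides FLOW$(f)$. □

**Remark 1.** *The control has $M^2$ values, and an explicit scheme on the same grid also needs work of order $M^2$. By Theorem 10 the parallel efficiency relative to such a scheme is at least $(\log M)^{-O(1)}$ for any number of processors up to $M^2$, if communication costs are ignored.*

## 7 Conclusions

For polynomial fluxes whose velocities do not lie on a line, solving the controlled conservation law to inverse polynomial accuracy is exactly as hard to parallelize as stable marriage and greedy matching. The two basic properties of entropy solutions, monotonicity and conservation, are also those of a comparator gate, and shocks can implement this gate. Unless $\mathrm{CC}\subset\mathrm{NC}$, no state solver for these fluxes has polynomial work and polylogarithmic depth for all bounded controls. In one dimension with uniformly convex flux such a solver exists and has nearly linear work.

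The hard instances oscillate on fine scales. Our results therefore leave room for good time-parallel performance on more regular controls, and they do not affect the convergence theory of the generalized SQP-method in [25]. They show that a scalability theorem for multidimensional flows with shocks must either restrict the controls or give new parallel algorithms for matching.

Two cases remain open. The first is that of nonconvex fluxes in one dimension, such as the Buckley–Leverett flux, where neither (14) nor our constructions apply. The second is pure initial control for a polynomial flux, since Proposition 3 uses the affine pieces of (8).

## Bibliography

[1] A. Apostolico, M. J. Atallah, L. L. Larmore, and S. McFaddin, *Efficient parallel algorithms for string editing and related problems*, SIAM J. Comput., 19 (1990), pp. 968–988.

[2] A. Bouillard, E. Faou, and M. Zavidovique, *Fast weak-KAM integrators for separable Hamiltonian systems*, Math. Comp., 85 (2016), pp. 85–117.

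[3] M. L. Brady, *A fast discrete approximation algorithm for the Radon transform*, SIAM J. Comput., 27 (1998), pp. 107–119.

[4] Y. Brenier, *Averaged multivalued solutions for scalar conservation laws*, SIAM J. Numer. Anal., 21 (1984), pp. 1013–1037.

[5] R. Cardona, E. Miranda, D. Peralta-Salas, and F. Presas, *Constructing Turing complete Euler flows in dimension 3*, Proc. Natl. Acad. Sci. USA, 118 (2021).

[6] N.-H. Chia, K.-M. Chung, Y.-C. Hsieh, H.-H. Lin, Y.-T. Lin, and Y.-C. Shen, *On the impossibility of general parallel fast-forwarding of Hamiltonian simulation*, arXiv:2305.12444, 2023.

[7] R. M. Colombo, M. Mercier, and M. D. Rosini, *Stability and total variation estimates on general scalar balance laws*, Commun. Math. Sci., 7 (2009), pp. 37–65.

[8] S. A. Cook, Y. Filmus, and D. T. M. Lê, *The complexity of the comparator circuit value problem*, ACM Trans. Comput. Theory, 6 (2014), Article 15.

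[9] M. G. Crandall and A. Majda, *Monotone difference approximations for scalar conservation laws*, Math. Comp., 34 (1980), pp. 1–21.

[10] H. De Sterck, R. D. Falgout, O. A. Krzysik, and J. B. Schroder, *Parallel-in-time solution of scalar nonlinear conservation laws*, arXiv:2401.04936, 2024.

[11] T. Feder, N. Megiddo, and S. A. Plotkin, *A sublinear parallel algorithm for stable matching*, Theoret. Comput. Sci., 233 (2000), pp. 297–308.

[12] M. J. Gander and S. Vandewalle, *Analysis of the parareal time-parallel time-integration method*, SIAM J. Sci. Comput., 29 (2007), pp. 556–578.

[13] M. J. Gander, S.-L. Wu, and T. Zhou, *Time parallelization for hyperbolic and parabolic problems*, arXiv:2503.13526, 2025.

[14] S. N. Kružkov, *First order quasilinear equations in several independent variables*, Math. USSR-Sb., 10 (1970), pp. 217–243.

[15] N. N. Kuznetsov, *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys., 16 (1976), pp. 105–119.

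[16] G. Li, Q. Lin, S.-L. Wu, and Z. Zhou, *Linear convergence of parareal algorithm for semilinear parabolic equations*, arXiv:2606.03516, 2026.

[17] J.-L. Lions, Y. Maday, and G. Turinici, *Résolution d'EDP par un schéma en temps "pararéel"*, C. R. Acad. Sci. Paris Sér. I Math., 332 (2001), pp. 661–668.

[18] P.-L. Lions, *Generalized Solutions of Hamilton–Jacobi Equations*, Pitman, Boston, 1982.

[19] B. J. Lucier, *A moving mesh numerical method for hyperbolic conservation laws*, Math. Comp., 46 (1986), pp. 59–69.

[20] E. W. Mayr and A. Subramanian, *The complexity of circuit value and network stability*, J. Comput. System Sci., 44 (1992), pp. 302–323.

[21] C. Moore and J. Machta, *Internal diffusion-limited aggregation: parallel algorithms and complexity*, J. Stat. Phys., 99 (2000), pp. 661–690.

[22] S. Särkkä and Á. F. García-Fernández, *Temporal parallelisation of dynamic programming and linear quadratic control*, arXiv:2104.03186, 2021.

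[23] D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., 26 (1978), pp. 305–321.

[24] S. Ulbrich, *A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms*, SIAM J. Control Optim., 41 (2002), pp. 740–797.

[25] S. Ulbrich, *Generalized SQP-methods with "parareal" time-domain decomposition for time-dependent PDE-constrained optimization*, in Real-Time PDE-Constrained Optimization, SIAM, Philadelphia, 2007, pp. 145–168.
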